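\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fo}{f_{obs}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Sharp Truncation Rules for Model-based Functional Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The model-based depth of Zhao, Xu, Yang and Wu ranks curves by a modified RKHS norm, in which the $p$-th standardized principal component score has weight $a_p$. Its estimator is regularized twice: by these weights, and by discarding sample eigenvalues below a threshold $\delta_n$. We determine how much of the second regularization is needed. For regularly decaying weights, the estimated depth of a new curve is consistent for every second-order process with simple spectrum and a continuously distributed norm if and only if $\delta_n\to0$ and $\liminf\delta_n/a_n^2>0$. If $m_n$ components are kept instead, the condition is $m_n\to\infty$ and $m_n/n\to0$. No decay rate, gap size or higher moment is assumed. For each individual Gaussian process, we also give a necessary and sufficient spectral condition for consistency with no truncation at all. It holds for all Gaussian processes exactly when $pa_p\to0$. The standard choice $a_p=1/p$ is therefore critical: the untruncated depth is consistent for Brownian motion and inconsistent for the squared exponential kernel.
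\end{abstract}

\section{Introduction}

A statistical depth orders observations from the center of a distribution outward \citep{tukey,zuo}. One of the simplest depths ranks points by their Mahalanobis distance to the mean. For functional data, this distance is the norm of the reproducing kernel Hilbert space (RKHS) of the covariance, and it is typically infinite on the sample paths. \citet{zhao} make it finite by weighting the $p$-th standardized score with a square-summable sequence $a_p$.

Their construction has an unusual feature: a weight depends on the \emph{rank} of an eigenvalue and not on its size. Each standardized sample score has empirical variance exactly one, however badly its eigenfunction is estimated. On the observed curves, the weights therefore control the high-order components by themselves. Yet Algorithm I of \citet{zhao} also discards all sample eigenvalues below a threshold $\delta_n$, and their consistency proof takes $\delta_n$ larger than $n^{-1/4}$. Is this threshold needed, and how small can it be?

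In this paper, we answer the question in three settings.
\begin{enumerate}
\item For ranking the observed curves, no truncation is needed (Theorem \ref{thm:in}).
\item For a new curve, we characterize the truncation rules that are consistent for all second-order processes (Theorem \ref{thm:univ}). For the usual weights, the smallest admissible threshold has order $a_n^2$, which is $n^{-2}$ when $a_p=1/p$.
\item For a new curve from a given Gaussian process, we characterize the spectra for which truncation can be omitted (Theorem \ref{thm:gauss}).
\end{enumerate}
The first statement is elementary. The other two concern components whose eigenfunctions may not be estimable at all, so we replace perturbation bounds by a determinant inequality and by trace identities.

\subsection{Related work on functional depth and truncation}

The closest results are Theorems 1--3 of \citet{zhao}. They assume eigenvalues $\lambda_p\asymp p^{-\beta}$ with gaps $\lambda_p-\lambda_{p+1}\gtrsim p^{-\beta-1}$, and their proof uses $\delta_n\gtrsim(\log n/\sqrt n)^{\beta/(2\beta+1)}$. Sub-Gaussianity of an auxiliary norm, or Gaussianity, is added when the reference distribution is estimated. In return, they treat a fixed curve and obtain a polynomial rate for the norm. We treat a curve drawn from the process and do not study rates.

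Other functional Mahalanobis distances keep a fixed number of components \citep{galeano} or use a fixed ridge parameter \citep{berrendero}. The latter paper proves consistency under a second moment alone. These distances are continuous on $\mathbb L^2$, whereas the modified RKHS norm is in general unbounded. Our conditions $m_n\to\infty$, $m_n/n\to0$ have the form of those of \citet{stone} for nearest neighbors.

Sums of squared sample scores of a new observation also arise as the variance term of principal component regression. \citet{hucker} and \citet{kim} bound this term under sub-Gaussian assumptions. For ordinary leverage scores, distribution-free bounds follow from exchangeability and the Sherman--Morrison formula \citep{forster,cohen,mourtada}. We borrow that argument, replacing the formula by an inequality that allows the principal subspace to move.

Without truncation, the same sum is the variance term of minimum-norm interpolation. We use the device of removing one coordinate at a time from \citet{bartlett}. \citet{cheng} bound this variance for polynomial and exponential spectra. For general spectra, \citet{zhou} analyze a closed-form approximation, which is $d/v$ in the notation of Section \ref{sec:gram}, and \citet{montanari} justify such approximations under additional conditions. Lemma \ref{lem:gram} supplies the bounds we need with no regularity condition on the spectrum.

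\vspace{0.5em}
Section 2 defines the depth and its estimators. Section 3 bounds the sample scores of a new curve, and Section 4 states the consistency theorems. Section 5 works out examples and Section 6 concludes. Proofs are given in the supplement.

\section{Model-Based Depth and Its Estimators}

\subsection{Depth induced by the modified RKHS norm}

Let $f$ be a random element of $\mathcal F=\mathbb L^2([0,1])$ with law $P$ and $\E\|f\|^2<\infty$. Denote its mean by $\mu$ and the eigenpairs of its covariance operator $K$ by $(\lambda_p,\phi_p)$. Throughout, we fix weights
\[
a_1\ge a_2\ge\cdots>0,\qquad w_p=a_p^2,\qquad W=\sum_pw_p<\infty .
\]
Monotonicity and summability imply $pw_p\to0$.

\begin{definition}
{\bf (Modified RKHS depth; \citealp{zhao}):} For $x\in\mathcal F$, let
\[
\xi_p(x)=\frac{\langle x-\mu,\phi_p\rangle}{\sqrt{\lambda_p}},\qquad Q(x)=\|x-\mu\|_{mod}^2=\sum_pw_p\,\xi_p(x)^2 .
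\]
The depth of $x$ is $D(x)=G(Q(x))$, where $G(t)=\PP(Q(f)\ge t)$.
\end{definition}

Let $\mathcal P$ be the class of second-order laws such that $K$ has infinitely many positive eigenvalues $\lambda_1>\lambda_2>\cdots$, all simple, and $G$ is continuous.

\medskip
\noindent{\bf Remark 1:} At a tied eigenvalue with unequal weights, $Q$ depends on the choice of eigenbasis, so the depth is not well defined. Continuity of $G$ makes $D(f)$ uniform on $[0,1]$. For a Gaussian process, $Q(f)$ has no atoms and has support $[0,\infty)$, so $G$ is continuous and strictly decreasing there.

\subsection{Depth estimation procedure}

Let $f_1,\dots,f_n$ be i.i.d.\ from $P$, with mean $\bar f$ and covariance $\hat K=n^{-1}\sum_i(f_i-\bar f)\otimes(f_i-\bar f)$. Let $(\hat\lambda_p,\hat\phi_p)$ be the eigenpairs of $\hat K$ in nonincreasing order. Eigenbases are always chosen by a measurable rule that depends only on the operator. Set $\hat\xi_p(x)=\langle x-\bar f,\hat\phi_p\rangle/\hat\lambda_p^{1/2}$, with $\hat\xi_p=0$ if $\hat\lambda_p=0$.

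A \emph{truncation rule} is a deterministic sequence of thresholds $\delta_n\ge0$ and integers $1\le m_n\le n$. It gives
\[
M_n=\#\{p\le m_n:\ \hat\lambda_p>0,\ \hat\lambda_p\ge\delta_n\},\qquad \hat Q(x)=\sum_{p\le M_n}w_p\,\hat\xi_p(x)^2 .
\]
The rule $\delta_n=0$, $m_n=n$ is called \emph{untruncated}. We estimate $G$ in two ways:
\[
\hat G(t)=\frac1n\sum_{i=1}^n1\{\hat Q(f_i)\ge t\},\qquad
\hat G^*(t)=\PP^*\Big(\sum_{p\le M_n}w_p\,\hat\xi_p(f_{I_p})^2\ge t\Big),
\]
where under $\PP^*$ the indices $I_p$ are independent and uniform on $\{1,\dots,n\}$. Put $\hat D=\hat G\circ\hat Q$ and $\hat D^*=\hat G^*\circ\hat Q$.

For $m_n=n$, these are the sample average estimator and Algorithm I of \citet{zhao}, the latter with infinitely many Monte Carlo draws. The only other change is that we center the scores at $\bar f$, since we do not assume a known mean. Any number of draws tending to infinity leads to the same conclusions about consistency.

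\begin{definition}
{\bf (Consistency):} An estimator $\hat D$ is consistent at $P$ if $\hat D(\fo)-D(\fo)\to0$ in probability, where $\fo\sim P$ is independent of the sample. Equivalently, $\E\int|\hat D-D|\,dP\to0$.
\end{definition}

\section{Sample Scores of a New Observation}

On the observed curves, we have
\begin{equation}\label{eq:one}
\frac1n\sum_{i=1}^n\hat\xi_p(f_i)^2=1\qquad\text{whenever }\hat\lambda_p>0 .
\end{equation}
In this section, we study what remains of this identity for a new curve.

\subsection{Leading components of an arbitrary process}

\begin{lemma}\label{lem:det}
Let $S$ be a positive semi-definite operator of finite rank and let $S'=S+y\otimes y$. Denote their eigenpairs, in nonincreasing order, by $(\nu_p,u_p)$ and $(\nu_p',u_p')$. Omitting terms with a zero denominator, put
\[
U_j=\sum_{p\le j}\frac{\langle y,u_p\rangle^2}{\nu_p},\qquad V_j=\sum_{p\le j}\frac{\langle y,u'_p\rangle^2}{\nu'_p}.
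\]
Then $(1+U_j)(1-V_j)\le1$ for every $j$.
\end{lemma}

For an invertible $j\times j$ matrix $S$, equality holds by the Sherman--Morrison formula. The lemma says that selecting the principal subspace from the data can only reduce the out-of-sample leverage $U_j$ relative to the in-sample leverage $V_j$. It has the following consequence. Both lemmas are proved in Appendix \ref{app:det}.

\begin{lemma}\label{lem:tail}
Let $f_1,\dots,f_n,\fo$ be exchangeable. For any $k\ge1$, $b_1\ge\dots\ge b_k\ge0$ and $t>0$,
\[
\PP\Big(\sum_{p\le k}b_p\,\hat\xi_p(\fo)^2>t\Big)\le\frac{2k}{n}+\frac4t\sum_{p\le k}b_p .
\]
\end{lemma}

\subsection{All components of a Gaussian process}\label{sec:gram}

Lemma \ref{lem:tail} says nothing when $k$ is close to $n$. For a Gaussian process, this range is governed by
\[
d(t)=\sum_p\frac{\lambda_p}{\lambda_p+t},\qquad v(t)=-t\,d'(t)=\sum_p\frac{t\lambda_p}{(\lambda_p+t)^2},\qquad t>0 .
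\]
The effective dimension $d(t)$ is continuous and increases to infinity as $t\downarrow0$. The function $v(t)$ is a smoothed count of the eigenvalues of order $t$.

Let $z_1,z_2,\dots$ be independent $\mathcal N(0,I_n)$ vectors, and define
\begin{equation}\label{eq:gram}
A=\sum_p\lambda_pz_pz_p^T,\qquad H=A^{-1},\qquad T=\tr H,\qquad \rho_n=\frac{\tr (H^2)}{T^2}.
\end{equation}
The matrix $A$ is distributed as the Gram matrix of $n$ independent draws from GP$(0,K)$. We write $X_n\asymp_P c_n$ when both $X_n/c_n$ and $c_n/X_n$ are $O_P(1)$. The next lemma is proved in Appendix \ref{app:gram}.

\begin{lemma}\label{lem:gram}
Let $P\in\mathcal P$ be Gaussian.
\begin{enumerate}
\item The variable $1+(n+1)^{-1}\sum_{p<n}\hat\xi_p(\fo)^2$ has the law of $n\rho_n\zeta_n$, where $\zeta_n\asymp_P1$.
\item $\E\big[\rho_n\{1+v(1/T)\}\big]\le25$ for every $n$.
\item $d(1/T)\asymp_Pn$.
\item If $t_j\to0$ and $v(t_j)=o(d(t_j))$, there are integers $n_j\sim d(t_j)$ with $1/\rho_{n_j}=O_P(1+v(t_j))$.
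\end{enumerate}
\end{lemma}

\section{Asymptotic Consistency}

We use two conditions on the truncation rule.
\begin{itemize}
\item[] C-1. $m_n\to\infty$ and $\delta_n\to0$.
\item[] C-2. For every $\eps\in(0,1)$ there is $c>0$ such that, for all large $n$, either $m_n<\eps n$ or $\delta_n\ge c\,a^2_{\lceil\eps n\rceil}$.
\end{itemize}
Some statements also use the following assumption. It holds for the weights $p^{-s}$ and $p^{-1/2}\{\log(p+1)\}^{-s}$, $s>1/2$, which are of the types suggested by \citet{zhao}.

\begin{assumption}\label{as:double}
$\sup_pa_p/a_{2p}<\infty$. Equivalently, $w_p\asymp w_q$ whenever $p\asymp q$.
\end{assumption}

\subsection{Depth of the observed curves}

The first result covers the untruncated rule. Its proof is in Appendix \ref{app:in}.

\begin{theorem}\label{thm:in}
Let $P\in\mathcal P$ and assume C-1. Almost surely,
\[
\sup_t|\hat G(t)-G(t)|\to0,\qquad\frac1n\sum_{i=1}^n|\hat D(f_i)-D(f_i)|\to0,
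\]
and $\limsup_n\hat D(x)\le D(x)$ for every $x\in\mathcal F$. If the scores $\xi_p(f)$ are independent, then also $\sup_t|\hat G^*(t)-G(t)|\to0$ almost surely.
\end{theorem}

Thus too little truncation can only make a new curve look more outlying than it is.

\medskip
\noindent{\bf Remark 2:} One may add $\fo$ to the sample before computing $\hat D$, as in conformal prediction \citep{vovk}. By exchangeability and Theorem \ref{thm:in}, this version is consistent on all of $\mathcal P$ without truncation. It requires a new eigen-decomposition for each curve to be ranked.

\subsection{Consistency for all second-order processes}

Our first main result is proved in Appendix \ref{app:univ}.

\begin{theorem}\label{thm:univ}
For any truncation rule, the following are equivalent:
\begin{enumerate}
\item C-1 and C-2 hold;
\item $\hat D$ is consistent at every $P\in\mathcal P$;
\item $\hat D^*$ is consistent at every $P\in\mathcal P$ with independent scores.
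\end{enumerate}
In particular, a rule with $\delta_n=0$ has these properties if and only if
\[
m_n\to\infty\quad\text{and}\quad m_n/n\to0 .
\]
Under Assumption \ref{as:double}, a rule with $m_n=n$ has them if and only if
\[
\delta_n\to0\quad\text{and}\quad\liminf_n\delta_n/a_n^2>0 .
\]
\end{theorem}

\noindent{\bf Remark 3:} Since $pw_p\to0$, the threshold $\delta_n=1/n$ works for all weights. Independence appears in Statement 3 because Algorithm I resamples each coordinate separately. As Appendix \ref{app:in} shows, its reference distribution converges to the law that $Q(f)$ would have if the scores were independent.

\subsection{Gaussian processes without truncation}

By Theorem \ref{thm:univ}, the untruncated rule fails for some process, however fast the weights decay. Our second main result, proved in Appendix \ref{app:gauss}, identifies the Gaussian processes for which it works.

\begin{theorem}\label{thm:gauss}
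Let $P\in\mathcal P$ be Gaussian and let Assumption \ref{as:double} hold. The untruncated estimator $\hat D$ is consistent at $P$ if and only if
\begin{equation}\label{eq:crit}
\Gamma(t):=\frac{d(t)^2\,a^2_{\lceil d(t)\rceil}}{1+v(t)}\longrightarrow0\qquad\text{as }t\downarrow0 .
\end{equation}
It is consistent at every Gaussian $P\in\mathcal P$ if and only if $pa_p\to0$. The same statements hold for $\hat D^*$.
\end{theorem}

\section{Illustrative Examples}

In this section, we evaluate \eqref{eq:crit} for several Gaussian processes in $\mathcal P$.

\medskip
\noindent{\bf Example 1.} Let $\lambda_p\asymp p^{-\beta}$ with $\beta>1$, as for Brownian motion and the Brownian bridge. Then $v(t)\asymp d(t)\asymp t^{-1/\beta}$, so $\Gamma\asymp d\,w_{\lceil d\rceil}\to0$. For the Gaussian processes covered by the theory of \citet{zhao}, no threshold is needed for any weights satisfying Assumption \ref{as:double}.

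\medskip
\noindent{\bf Example 2.} Let $a_p=1/p$, the choice used in their data analysis. Then \eqref{eq:crit} reads $v(t)\to\infty$. This holds if $\lambda_{p+1}/\lambda_p\to1$, because the number of eigenvalues in $[t,2t]$ then diverges. It fails if $\lambda_p\le Ce^{-cp}$, because $d(t)=O(\log(1/t))$ is incompatible with $-td'(t)\to\infty$.

The squared exponential kernel is such a failure. Its eigenvalues decay at least exponentially by analyticity \citep{little}, and they are positive and simple by strict total positivity \citep{pinkus}. By Theorem \ref{thm:univ}, the threshold $\delta_n=n^{-2}$ restores consistency.

\medskip
\noindent{\bf Example 3.} Let $a_p=p^{-s}$ and $\lambda_p=\exp(-p^\gamma)$, with $s>1/2$ and $0<\gamma\le1$. Writing $L=\log(1/t)$, we have $d\asymp L^{1/\gamma}$ and $v\asymp\sum_pe^{-|p^\gamma-L|}\asymp L^{1/\gamma-1}$. Hence $\Gamma\asymp d^{\,1+\gamma-2s}$, and the untruncated depth is consistent exactly when $\gamma<2s-1$.

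\section{Summary and Future Work}

We have determined how much truncation the modified RKHS depth requires. The weights alone suffice for the observed curves. For new curves and regularly decaying weights, a threshold of order $a_n^2$ is the smallest that works for all second-order processes. For a Gaussian process, condition \eqref{eq:crit} decides whether it can be dropped, and in the examples it is the smoothest processes that need it.

Our results assume monotone weights and fully observed curves. We do not know whether C-1 and C-2 also give almost sure convergence of $\int|\hat D-D|\,dP$. The proof of Theorem \ref{thm:gauss} uses rotation invariance, and the corresponding criterion for a given non-Gaussian process remains open.

\newpage
\begin{center}
{\Large\bf Supplement to Sharp Truncation Rules for\\ Model-based Functional Depth}
\end{center}
\appendix

\section{Proof of Lemma \ref{lem:det} and Lemma \ref{lem:tail}}\label{app:det}

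{\bf Proof of Lemma \ref{lem:det}:} Let $r$ be the rank of $S$, and first take $j\le r$. Write $S_E$ for the compression of $S$ to a $j$-dimensional subspace $E$. By the min-max principle, the $p$-th eigenvalue of $S_E$ is at most $\nu_p$. Hence $\det S_E\le\Delta:=\nu_1\cdots\nu_j$. Similarly, $\det S'_E\le\Delta':=\nu'_1\cdots\nu'_j$. Both products are positive.

Let $E$ and $E'$ be the spans of $u_1,\dots,u_j$ and of $u'_1,\dots,u'_j$. The matrix determinant lemma gives
\[
\Delta'\ge\det S'_E=(1+U_j)\Delta,\qquad \Delta\ge\det S_{E'}=(1-V_j)\Delta' .
\]
Therefore $(1+U_j)(1-V_j)\Delta'\le(1+U_j)\Delta\le\Delta'$, as claimed. For $j>r$, the claim follows from $U_j=U_r$ and $V_j\ge V_r$, where $U_0=V_0=0$. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:tail}:} Put $f_{n+1}=\fo$ and let $\bar f'$ be the mean of all $n+1$ curves. Apply Lemma \ref{lem:det} with
\begin{equation}\label{eq:Sy}
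S=n\hat K,\qquad y=\sqrt{\tfrac n{n+1}}\,(\fo-\bar f)=\sqrt{\tfrac{n+1}n}\,(\fo-\bar f').
\end{equation}
Then $(n+1)U_j=\sum_{p\le j}\hat\xi_p(\fo)^2$, and $S'=\sum_{i\le n+1}(f_i-\bar f')\otimes(f_i-\bar f')$ is a symmetric function of the curves. When $\nu'_p>0$, we have $\sum_{i\le n+1}\langle f_i-\bar f',u_p'\rangle^2/\nu_p'=1$. Exchangeability thus gives $\E V_j\le j/n$, and in particular $\PP(V_k>1/2)\le2k/n$.

On the event $V_k\le1/2$, Lemma \ref{lem:det} gives $U_j\le V_j/(1-V_j)\le2V_j$ for all $j\le k$. With $b_{k+1}=0$, summation by parts yields
\[
\sum_{p\le k}b_p\,\hat\xi_p(\fo)^2=(n+1)\sum_{j\le k}(b_j-b_{j+1})U_j\le2(n+1)\sum_{j\le k}(b_j-b_{j+1})V_j .
\]
The last expression has mean at most $2\frac{n+1}n\sum_{p\le k}b_p\le4\sum_{p\le k}b_p$. Markov's inequality completes the proof. \qed

\section{Proof of Lemma \ref{lem:gram}}\label{app:gram}

Let $C\ne0$ be positive semi-definite and $g\sim\mathcal N(0,I_n)$. The ratio $\chi=g^TCg/\tr C$ is a convex combination of $\chi_1^2$ variables. Hence $\E\chi=1$, and Jensen's inequality gives
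\begin{equation}\label{eq:jensen}
\E\chi^{-1/4}\le\E|g_1|^{-1/2}<\infty,\qquad(\E\chi^{1/2})^2\ge\tfrac2\pi,\qquad(\E\chi^{1/3})^3\ge(\E|g_1|^{2/3})^3>\tfrac12 .
\end{equation}

\noindent(Part 1) Take $S$ and $y$ from \eqref{eq:Sy}. By Helmert's transformation, $S=\sum_{i<n}Y_i\otimes Y_i$ and $y=Y_n$, where $Y_1,\dots,Y_n$ are independent GP$(0,K)$. We may take $A$ to be their Gram matrix.

Let $\sum_{i<n}\alpha_iY_i$ be the projection of $Y_n$ on the span of the other $Y_i$. Then $U_{n-1}=\langle y,S^+y\rangle=|\alpha|^2$, where $S^+$ is the pseudo-inverse. By block inversion, the last column of $H$ is $H_{nn}(-\alpha^T,1)^T$. Thus $1+U_{n-1}=(H^2)_{nn}/(H_{nn})^2$. The law of $H$ is invariant under orthogonal conjugation, so this ratio has the law of
\[
\frac{|g|^2\,g^TH^2g}{(g^THg)^2}=n\rho_n\cdot\frac{|g|^2}{n}\cdot\frac{g^TH^2g}{\tr (H^2)}\cdot\Big(\frac{g^THg}{T}\Big)^{-2},
\]
with $g$ independent of $H$. Each of the last three factors is $\asymp_P1$ by \eqref{eq:jensen}.

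\medskip
\noindent(Part 2) Put $\omega_p=\lambda_pz_p^TH^2z_p/T$. Then $\sum_p\omega_p=\tr(HAH)/T=1$. Fix $p$, write $\lambda=\lambda_p$ and $z=z_p$, and let $\E_z$ denote expectation over $z$ alone. The matrix $B=(A-\lambda zz^T)^{-1}$ exists almost surely and is independent of $z$. Set
\[
b=\tr B,\qquad\sigma=\|B\|_{op},\qquad q=z^TBz,\qquad r=z^TB^2z\le\sigma q .
\]
The Sherman--Morrison formula gives $H\preceq B$, $Hz=Bz/(1+\lambda q)$ and $T=b-\lambda r/(1+\lambda q)$. Consequently $b-\sigma\le T\le b$, and
\[
\Delta:=(1+\lambda q)T=b+\lambda(bq-r)\ge b,\qquad\omega_p=\frac{\lambda r}{(1+\lambda q)\Delta}.
\]
Let $\tau=\E_z[1/T]$. The two lower bounds on $T$ give $\tau(b-\sigma)\le1$ and $\tau b\le1+\lambda b$. Moreover,
\[
\E_z\Delta=b+\lambda\{b^2-\tr (B^2)\}\le b+\lambda(b^2-\sigma^2)\le b+2\lambda b(b-\sigma).
\]
It follows that $\tau\,\E_z\Delta\le3(1+\lambda b)$. By \eqref{eq:jensen} and H\"older's inequality,
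\begin{equation}\label{eq:holder}
\tfrac12\lambda\tr (B^2)\le\big\{\E_z[(\lambda r)^{1/3}]\big\}^3\le\E_z\omega_p\cdot\E_z(1+\lambda q)\cdot\E_z\Delta\le\frac{3(1+\lambda b)^2}{\tau}\,\E_z\omega_p .
\end{equation}

Next we check that, for every $z$,
\begin{equation}\label{eq:compare}
\frac{\tr (H^2)}{(1+\lambda T)^2}\le\frac{4\tr (B^2)}{(1+\lambda b)^2}.
\end{equation}
If $\sigma\le b/2$, this follows from $T\ge b/2$ and $\tr (H^2)\le\tr (B^2)$. If $\sigma>b/2$, the left side is at most $T^2/(1+\lambda T)^2\le b^2/(1+\lambda b)^2$, and $b^2\le4\tr (B^2)$.

Multiply \eqref{eq:compare} by $\lambda/T$, take $\E_z$, and use \eqref{eq:holder}. We obtain
\[
\E_z\Big[\rho_n\frac{\lambda T}{(1+\lambda T)^2}\Big]\le\frac{4\lambda\tau\tr (B^2)}{(1+\lambda b)^2}\le24\,\E_z\omega_p .
\]
Taking expectations and summing over $p$ gives $\E[\rho_nv(1/T)]\le24$. Since $\rho_n\le1$, Part 2 follows.

\medskip
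\noindent(Part 3) The variables $\ell_p=\lambda_pz_p^THz_p$ sum to $\tr(HA)=n$. In the notation of Part 2, $\ell_p=\lambda q/(1+\lambda q)$. The Cauchy--Schwarz inequality, \eqref{eq:jensen} and $T\le b$ give
\[
\E_z\ell_p\ge\frac{(\E_z\sqrt{\lambda q})^2}{\E_z(1+\lambda q)}\ge\frac2\pi\,\frac{\lambda b}{1+\lambda b}\ge\frac2\pi\,\E_z\frac{\lambda T}{1+\lambda T}.
\]
Hence $\E\,d(1/T)\le\pi n/2$.

For the reverse bound, let $h_1\ge\dots\ge h_n$ be the eigenvalues of $H$, and let $\Lambda_k=\sum_{p>k}\lambda_p$. For $k<n$, the compression of $A$ to the orthogonal complement of $z_1,\dots,z_k$ has expected trace $(n-k)\Lambda_k$. By the min-max principle, its trace is at least $\sum_{i\le n-k}h_i^{-1}\ge(n-k)^2/\sum_{i\le n-k}h_i$. Therefore
\begin{equation}\label{eq:top}
\E\big[(h_1+\dots+h_{n-k})^{-1}\big]\le\frac{\Lambda_k}{n-k}.
\end{equation}
With $k=\lfloor n/2\rfloor$, this gives $n/(T\Lambda_k)=O_P(1)$. Finally, $d(1/T)\ge\frac12\min(k,T\Lambda_k)$: use the terms $p\le k$ if $\lambda_kT\ge1$, and the terms $p>k$ otherwise. Thus $n/d(1/T)=O_P(1)$.

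\medskip
\noindent(Part 4) We suppress the index $j$. Let
\[
k=\#\{p:\lambda_p>t\},\qquad l=\lceil1+v(t)\rceil,\qquad n=k+l .
\]
The $p$-th term of $v(t)$ is at least $\frac14\min(t/\lambda_p,\lambda_p/t)$. Hence
\begin{equation}\label{eq:split}
|d(t)-k|\le t\sum_{p\le k}\lambda_p^{-1}+\Lambda_k/t\le4l .
\end{equation}
Since $l=o(d(t))$, we have $k\sim n\sim d(t)$. By \eqref{eq:top} and \eqref{eq:split}, $(h_1+\dots+h_l)^{-1}=O_P(t)$.

Let $n'=k-l-1$, which is positive for large $j$, and let $A'$ be the leading $n'\times n'$ block of $A$. As $n-n'=2l+1$, Cauchy interlacing gives $\sum_{i>2l+1}h_i\le\tr(A'^{-1})$. Let $Z$ be the $n'\times k$ matrix whose columns are the first $n'$ entries of $z_1,\dots,z_k$. Put $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $Z^+=Z^T(ZZ^T)^{-1}$. Then
\[
A'^{-1}\preceq(Z\Sigma Z^T)^{-1}\preceq(Z^+)^T\Sigma^{-1}Z^+ ,
\]
where the second step is the Gauss--Markov inequality. The $k$ rows of $Z^+$ are exchangeable. Their squared norms sum to $\tr\{(ZZ^T)^{-1}\}$, which has the inverse Wishart mean $n'/(k-n'-1)=n'/l$. By \eqref{eq:split},
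\[
\E\sum_{i>2l+1}h_i\le\frac{n'}{kl}\sum_{p\le k}\lambda_p^{-1}\le\frac4t .
\]
The two estimates give $T/(h_1+\dots+h_{2l+1})=O_P(1)$. Since $(h_1+\dots+h_{2l+1})^2\le3l\tr (H^2)$, we conclude that $1/\rho_n=O_P(l)$. \qed

\section{Proof of Theorem \ref{thm:in}}\label{app:in}

The strong law in separable Hilbert spaces gives $\bar f\to\mu$, and $\hat K\to K$ in Hilbert--Schmidt norm, almost surely. A simple isolated eigenvalue and its eigenprojection depend continuously on the operator. Under C-1, it follows that almost surely, for each fixed $p$,
\begin{equation}\label{eq:fixed}
M_n\ge p\ \text{ eventually},\qquad\sup_{x\in\mathcal F}\frac{|\hat\xi_p(x)^2-\xi_p(x)^2|}{1+\|x\|^2}\to0 .
\end{equation}
In particular, $n^{-1}\sum_i|\hat\xi_p(f_i)^2-\xi_p(f_i)^2|\to0$. Use this for $p\le N$, and bound the two remainders by \eqref{eq:one} and the strong law. This gives
\[
\limsup_n\frac1n\sum_{i=1}^n|\hat Q(f_i)-Q(f_i)|\le2\sum_{p>N}w_p
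\]
for every $N$, so the left side is zero.

The empirical law of the $\hat Q(f_i)$ therefore converges weakly to the law of $Q(f)$. Since $G$ is continuous, $\hat G\to G$ uniformly. Since $G$ is also bounded and uniformly continuous, the second claim follows. By \eqref{eq:fixed}, $\liminf\hat Q(x)\ge Q(x)$ for all $x$, which gives the third.

Under $\PP^*$, the first $N$ resampled squared scores are independent, and their laws converge weakly to those of $\xi_p(f)^2$. The remaining weighted sum has mean at most $\sum_{p>N}w_p$. The resampling law thus converges weakly to that of $\sum_pw_p\tilde\xi_p^2$, where the $\tilde\xi_p$ are independent and $\tilde\xi_p$ has the law of $\xi_p(f)$. For independent scores, this is the law of $Q(f)$. \qed

\section{Proof of Theorem \ref{thm:univ}}\label{app:univ}

The two special cases are restatements of C-1 and C-2, so we prove the equivalence.

\medskip
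\noindent(Part 1: sufficiency) Assume C-1. For $\eps\in(0,1)$, let $k=\lceil\eps n\rceil$ and
\[
R_{n,\eps}=\sum_{k<p\le M_n}w_p\,\hat\xi_p(\fo)^2 .
\]
We first show that $\hat Q(\fo)\to Q(\fo)$ in probability whenever
\begin{equation}\label{eq:R}
R_{n,\eps}\to0\ \text{ in probability, for every }\eps\in(0,1).
\end{equation}
Fix $N$ and let $b_p=\min(w_p,w_N)$. Then
\[
\sum_{N<p\le M_n}w_p\,\hat\xi_p(\fo)^2\le\sum_{p\le k}b_p\,\hat\xi_p(\fo)^2+R_{n,\eps}.
\]
Apply Lemma \ref{lem:tail} to the sum on the right, \eqref{eq:fixed} to the first $N$ terms of $\hat Q$, and Markov's inequality to the tail of $Q$. For every $t>0$, we get
\[
\limsup_n\PP\big(|\hat Q(\fo)-Q(\fo)|>4t\big)\le2\eps+\frac5t\Big(Nw_N+\sum_{p>N}w_p\Big).
\]
Letting $N\to\infty$ and $\eps\to0$ proves the convergence. By Theorem \ref{thm:in} and continuity of $G$, condition \eqref{eq:R} therefore implies consistency of $\hat D$, and of $\hat D^*$ when the scores are independent.

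Now assume C-2 as well. Let $\Pi_N$ and $\hat\Pi_N$ be the projections on the first $N$ population and sample eigenfunctions. For large $n$, either $R_{n,\eps}=0$, or each of its terms has $w_p/\hat\lambda_p\le w_k/\delta_n\le1/c$. Hence, once $k\ge N$,
\[
c\,R_{n,\eps}\le\|(I-\hat\Pi_N)(\fo-\bar f)\|^2\longrightarrow\|(I-\Pi_N)(\fo-\mu)\|^2\quad\text{almost surely}.
\]
The limit has mean $\sum_{p>N}\lambda_p$. Since $N$ is arbitrary, \eqref{eq:R} holds.

\medskip
\noindent(Part 2: necessity of C-1) Suppose that $\delta_n\ge\delta>0$ along a subsequence, and take a Gaussian $P\in\mathcal P$ with $\lambda_1<\delta$. Along the subsequence, eventually $M_n=0$ and both estimators equal one.

Suppose next that $\delta_n\to0$ but $m_n=m$ along a subsequence, and take any Gaussian $P\in\mathcal P$. The argument of Appendix \ref{app:in}, applied to the first $m$ terms, shows that both estimators converge along the subsequence to a function of $\xi_1(\fo),\dots,\xi_m(\fo)$. The depth $D(\fo)$ is not such a function, because $G$ is strictly decreasing and the remaining terms of $Q(\fo)$ are nondegenerate and independent of these scores.

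\medskip
\noindent(Part 3: necessity of C-2) If C-2 fails, there are $\eps>0$ and an infinite set of $n$ along which
\[
k:=\lceil\eps n\rceil\le m_n,\qquad\delta_n/w_k\to0 .
\]
This remains true when $\eps$ is decreased, so let $\eps\le1/8$. We only use $n$ from this set. Put $\tau_n=\sqrt{\delta_nw_k}+w_k/n$, so that $\delta_n/\tau_n\to0$ and $\tau_n/w_k\to0$. Let $c_0=\frac12\{1-\exp(-\eps/e)\}$.

We construct $f=\sum_p\eta_p\psi_p$, with $\psi_p(u)=\sqrt2\sin(\pi pu)$ and independent coefficients $\eta_p$, one block at a time. Each $\eta_p$ will have an independent nondegenerate Gaussian summand. At stage $j$, we are given $\eta_1,\dots,\eta_l$ and a number $\theta_j>0$, starting from $l=0$ and $\theta_1=1$. For a large $n$ to be chosen, define
\[
\eta_p=\sqrt{\theta_j}\,J_p+\sigma_pg_p,\qquad l<p\le k .
\]
Here $J_p\sim\text{Bernoulli}(1/n)$ and $g_p\sim\mathcal N(0,1)$ are all independent, and $2\tau_n\ge\sigma_{l+1}^2>\dots>\sigma_k^2\ge\tau_n$. Since $k\tau_n=o(kw_k)\to0$, for large $n$ we have
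\begin{equation}\label{eq:budget}
\sum_{l<p\le k}\E\eta_p^2\le k(\theta_j/n+2\tau_n)\le\theta_j/2 .
\end{equation}
For the moment, draw the sample and $\fo$ from the process $f^{(k)}=\sum_{p\le k}\eta_p\psi_p$, and view $\hat K$ as a $k\times k$ matrix.

\smallskip
\emph{All $k$ components pass the threshold.} For large $n$, each of $\eta_1,\dots,\eta_k$ has a Gaussian summand of variance at least $\tau_n$. The $n\times k$ data matrix can thus be represented as $X_0+\sqrt{\tau_n}Z$, with $Z$ standard Gaussian and independent of $X_0$. Let $\Pi$ be an orthogonal projection of rank $n-k-1$, depending only on $X_0$, that annihilates the constant vector and the columns of $X_0$. Then $n\hat K\succeq\tau_nZ^T\Pi Z$.

For $m\ge k$, the least singular value of an $m\times k$ standard Gaussian matrix is at least $\sqrt m-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$ \citep[Theorem II.13]{davidson}. Take $m=n-k-1$. Since $\sqrt{7/8}-\sqrt{1/8}>1/2$, we get $\hat\lambda_k\ge\tau_n/4>\delta_n$ with probability tending to one.

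\smallskip
\emph{The new curve can have a large norm.} With probability
\[
1-\big\{1-n^{-1}(1-1/n)^n\big\}^{k-l}\longrightarrow2c_0,
\]
some $p\in(l,k]$ has $J_p=1$ for $\fo$ and $J_p=0$ for all $n$ sample curves. Condition on the Bernoulli variables and take the first such $p$. With conditional probability tending to one, $\hat K_{pp}\le3\tau_n$, and the $p$-th coordinate of $x=\fo-\bar f$ is at least $\sqrt{\theta_j}/2$. The Cauchy--Schwarz inequality then gives
\[
w_k\sum_{q\le k}\hat\xi_q(\fo)^2=w_k\,x^T\hat K^{-1}x\ge\frac{w_kx_p^2}{\hat K_{pp}}\ge\frac{\theta_jw_k}{12\tau_n}\longrightarrow\infty .
\]

\smallskip
\emph{Passing to a single process.} We may therefore fix $n=n_j$, with $k>l$, such that \eqref{eq:budget} holds and the event
\[
\mathcal E_j=\Big\{\hat\lambda_k>\max(\delta_n,\hat\lambda_{k+1}),\quad w_k\sum_{p\le k}\hat\xi_p(\fo)^2>j\Big\}
\]
has probability greater than $c_0$ under $f^{(k)}$. This event is an open subset of $\mathcal F^{n+1}$. By the portmanteau theorem, there is $\theta'>0$ such that its probability still exceeds $c_0$ under any process $f$ with $\E\|f-f^{(k)}\|^2\le\theta'$. Set
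\[
\theta_{j+1}=\min\{\theta',\ \theta_j/2,\ \operatorname{Var}\eta_k\}
\]
and proceed to the next stage.

By \eqref{eq:budget}, the blocks after stage $j$ have total second moment at most $\sum_{i>j}\theta_i/2\le\theta_{j+1}$. The resulting process $f$ is therefore second-order, and $\PP(\mathcal E_j)>c_0$ for every $j$. Its scores are independent, and its eigenvalues $\operatorname{Var}\eta_p$ decrease strictly. Since $\eta_1$ has a density, $Q(f)$ has no atoms. Thus its law belongs to $\mathcal P$.

On $\mathcal E_j$, we have $M_n\ge k$ and $\hat Q(\fo)>j$. By \eqref{eq:one}, both estimated reference distributions have mean at most $W$. Markov's inequality bounds $\hat D(\fo)$ and $\hat D^*(\fo)$ by $W/j$ on this event. On the other hand, $D(\fo)$ is uniform on $[0,1]$. At sample size $n_j$, both estimators therefore err by at least $c_0/2-W/j$ with probability at least $c_0/2$. As $n_j\to\infty$, neither is consistent. \qed

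\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Here $M_n=n-1$ almost surely, C-1 holds, and the scores are independent. The proof applies to $\hat D$ and $\hat D^*$ alike. Let
\[
L_n=w_n\sum_{p<n}\hat\xi_p(\fo)^2 .
\]
We claim that consistency is equivalent to $L_n\to0$ in probability. By Assumption \ref{as:double}, $R_{n,\eps}\le C_\eps L_n$ for a constant $C_\eps$. So $L_n\to0$ implies \eqref{eq:R}, and hence consistency.

Conversely, consistency and Theorem \ref{thm:in} give $G(\hat Q(\fo))\to G(Q(\fo))$ in probability. Since $G$ has a continuous inverse on $(0,1]$, also $\hat Q(\fo)\to Q(\fo)$ in probability. For fixed $N<n$, monotonicity of the weights and \eqref{eq:fixed} give
\[
L_n\le\hat Q(\fo)-\sum_{p\le N}(w_p-w_n)\hat\xi_p(\fo)^2\longrightarrow\sum_{p>N}w_p\,\xi_p(\fo)^2
\]
in probability. Letting $N\to\infty$ proves the claim.

By Part 1 of Lemma \ref{lem:gram} and $nw_n\to0$, consistency is thus equivalent to
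\begin{equation}\label{eq:rho}
n^2w_n\rho_n\to0\quad\text{in probability}.
\end{equation}

Suppose that \eqref{eq:crit} holds. Part 3 of the lemma shows that $1/T\to0$ in probability. Together with Assumption \ref{as:double}, it also gives $n^2w_n=O_P\big(d(1/T)^2w_{\lceil d(1/T)\rceil}\big)$. Part 2 then yields $n^2w_n\rho_n=O_P(\Gamma(1/T))$, which proves \eqref{eq:rho}.

Suppose instead that $\Gamma(t_j)\ge c>0$ for some $t_j\to0$. Since $pw_p\to0$,
\[
1+v(t_j)\le c^{-1}d(t_j)^2w_{\lceil d(t_j)\rceil}=o(d(t_j)).
\]
Take $n_j\sim d(t_j)$ from Part 4 of the lemma. By Assumption \ref{as:double},
\[
(n_j^2w_{n_j}\rho_{n_j})^{-1}=O_P(1/\Gamma(t_j))=O_P(1),
\]
so \eqref{eq:rho} fails.

Finally, $pa_p\to0$ implies \eqref{eq:crit} for every spectrum. For $\lambda_p=2^{-p}$, the function $v$ is bounded and $d$ takes every positive integer value, so \eqref{eq:crit} implies $pa_p\to0$. \qed

\end{document}
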